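# When Learning Rates Transfer across Skip-Connected Topologies: An Exact Criterion and Kirchhoff's Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning rate tuned on one network is useful for another only if it stays optimal after rescaling. Existing rescaling rules for irregular topologies come from the size of the first gradient step and do not say when this happens. We answer the question for ReLU networks on directed acyclic graphs whose skip connections pass through every vertex and whose trainable edges start at zero. The reference is the deep ResNet, and training runs for any fixed number of SGD steps on fresh, bounded data with input densities.

We prove that a family of architectures trains stably and inherits the best learning rate of every grid, on every task, if and only if its *gain* is bounded and its *defect* tends to zero. Both are explicit graph quantities, and the rescaling factor is then asymptotically forced. Two gradient steps expose every failure, while one step does not.

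For stable graphs of residual blocks that each take a small step, the criterion becomes Kirchhoff's voltage law along a random path. On every graph of residual blocks, merging branches in proportion to the electrical current gives the learning rate $\lambda/R$, where $R$ is the directed effective resistance. Training then matches the reference at rate $\lambda$ up to $O(1/R)$, uniformly in the width. At fixed width, sufficiency extends to smooth blocks, Adam and suitably scaled random initialization.

## 1 Introduction

Hyperparameter transfer replaces an expensive search on a target network by a cheap search on a reference network. For changes of width and depth, it is supported by limit theorems: the two networks approach the same training dynamics, so they prefer the same **learning rate**.

**Topology** is harder, because there is no single size parameter to send to infinity. Chen, Wu, Wang and Hanin (2024) proposed a rule for networks on directed acyclic graphs (DAGs). They rescale the learning rate by $(\sum_p L_p^3)^{-1/2}$, where $L_p$ is the depth of the path $p$, with the aim of keeping the first update of order one. They also observe that rescaling changes benchmark rankings and narrows the gaps between architectures. Training beyond the early steps is among their stated limitations.

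The question behind such a rule is for which topologies *any* rescaling preserves the best learning rate. We answer it for skip-connected DAGs with zero-initialized trainable edges. The updates are not linearized, and hidden representations move by order one. Networks without skip connections and order-one Gaussian initialization are outside our setting, so we neither prove nor refute the formula of Chen et al. in theirs. Our contributions are:

- We give a necessary and sufficient condition for stable transfer from the deep ResNet, for any fixed number of SGD steps on bounded data with input densities (§3.2). The error bound is uniform over graphs of bounded gain, widths and batch sizes.
- For stable graphs of residual blocks with small steps, we reduce the condition to the vanishing of one variance. On every residual graph, the merge weights that maximize the rescaled learning rate make this variance exactly zero (§3.3).
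- We extend sufficiency to other blocks and optimizers. For smooth blocks and a stably converging reference, a uniform version of the condition gives transfer for all times (§3.4).
- For deep stacks of skip-connected cells, we prove counterparts of both benchmark observations of Chen et al. (§3.5).

## 2 Related Works

### 2.1 Topology-aware Scaling

Jelassi et al. (2023) derived the depth scaling $L^{-3/2}$ for ReLU MLPs, which Chen et al. (2024) carried to DAGs. Zhang et al. (2025) and Wu et al. (2026) give laws of this type for convolutional and residual networks. A recent merge calculus (arXiv:2612.11518) treats computation graphs under explicit assumptions on the first update. Large et al. (2024) and Wong et al. (2026) derive scalings from smoothness bounds. These works control the size of updates. Section 4 shows that updates of the right size do not imply transfer.

### 2.2 Transfer across Width and Depth

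Yang et al. (2022) introduced transfer across width, and Hayou (2025) proved it for linear networks. Depth scalings for ResNets are due to Bordelon et al. (2024), Yang et al. (2024) and Dey et al. (2025).

The closest results are those of Marion et al. (2024) and Chizat (2025), who prove that a trained *chain* of residual blocks converges to a neural ODE. Our sufficiency proof follows their comparison strategy, and the coupling for random initialization is Chizat's. To our knowledge, the treatment of arbitrary skip-connected graphs, the converse and the electrical prescription are new.

### 2.3 Networks as Integrators and Circuits

Lu et al. (2018) interpreted several architectures as ODE solvers. The pair $(A,k)$ below is a Runge–Kutta tableau, and $A^*$ is its adjoint in the sense of Hager (2000). Our defect is an approximate form of the simplifying conditions $B$, $C$, $D$ of Butcher (1964). We also use the classical fact that a flow of minimum energy equalizes voltage along the paths it uses (Wardrop, 1952; Doyle and Snell, 1984).

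## 3 Methods

We proceed in three stages.

1. We define the networks and the meaning of transfer (§3.1).
2. We extract an energy, a gain and a defect from the graph, and show that they decide transfer (§3.2).
3. We evaluate them on residual graphs (§3.3) and draw consequences (§3.4, §3.5).

### 3.1 Definition of Skip-connected DAG Networks

An *architecture* $G$ is a finite DAG, with parallel edges allowed, an input vertex $0$ and an output vertex $o$. An edge $e$ runs from $e^-$ to $e^+$. It is either a skip edge with a fixed coefficient $p_e>0$, or a trainable edge with a matrix $W_e\in\mathbb R^{n\times n}$. With $\sigma=\mathrm{ReLU}$ and $\sigma'(0)=0$,

$$
z_0=x,\qquad z_v=\sum_{\substack{e\text{ skip}\\ e^+=v}}p_e z_{e^-}+\sum_{\substack{e\text{ trainable}\\ e^+=v}}W_e\,\sigma(z_{e^-}),\qquad f_G(x)=z_o. \tag{1}
$$

We assume throughout that:

- every vertex lies on a path of skip edges from $0$ to $o$;
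- the skip coefficients entering each vertex $v\ne0$ sum to one;
- there is at least one trainable edge, and every $W_e$ starts at zero.

Let $P(v,v')$ be the sum, over skip paths from $v$ to $v'$, of the product of their coefficients, with $P(v,v)=1$. For a trainable edge, put $\pi_e=P(e^+,o)$. At initialization, the backward signal at $e^+$ is $\pi_e$ times the one at the output.

**Training.** We run SGD on $\ell=\frac1{2n}|f_G(x)-y|^2$. Edge $e$ has learning rate $\eta\rho_e$. The multipliers $\rho_e>0$ are part of the architecture, and $\rho\equiv1$ gives a single global rate.

A *task* specifies a width $n$, the laws of $T$ independent batches, and the law of an independent validation example. These laws may differ from one another. The task has *bound* $M$ if all data coordinates lie in $[-M,M]$, and each coordinate of a training input has conditional density at most $M$ given the other coordinates of that input. Every task is assumed to have some bound. The expected validation loss after $T$ steps is $\mathcal R_G(\eta)$.

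**Reference.** The infinitely deep ResNet has weights $\Theta(r)$ for $r\in[0,1]$, initially zero. Its forward pass, backward pass and update are

$$
\begin{aligned}
\partial_rZ&=\tfrac1n\Theta\,\sigma(Z), && Z(0)=x,\quad f_\infty(x)=Z(1),\\
-\partial_rQ&=\tfrac1n\,\sigma'(Z)\odot\Theta^\top Q, && Q(1)=f_\infty(x)-y,\\
\Theta&\leftarrow\Theta-\lambda\operatorname{avg}\,Q\,\sigma(Z)^\top,
\end{aligned}\tag{2}
$$

where avg is the batch average. Its expected validation loss is $\mathcal R_\infty(\lambda)$. The ResNet with $L$ blocks and $\eta=\lambda/L$ approximates it within $O(1/L)$, as a special case of Theorems 1 and 3.

**Transfer.** Let $G_j$ be a sequence of architectures. Given factors $s_j>0$ that do not depend on the task, train $G_j$ at $\eta=s_j\lambda$.

- *Learning rates transfer* on a task if, for each finite grid $\Lambda\subset[0,\infty)$ and all large $j$, every $\lambda\in\Lambda$ that is best for $G_j$ is best for the reference.
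- *Training is stable* on a task if, for each $\lambda$, some $C$ satisfies $|z_{e^-}|\le C$ and $|\partial\ell/\partial z_{e^+}|\le C\pi_e$ almost surely, for all $j$, training steps and trainable edges.

The factors $s_j$ are arbitrary, so the definition covers every rescaling formula.

### 3.2 Topology-aware Learning Rates

From now on, vectors and matrices on edges are indexed by the trainable edges. Define

$$
\mathcal E=\sum_e\rho_e\pi_e^2,\qquad c_e=\frac{\rho_e\pi_e}{\mathcal E},\qquad k_e=\pi_ec_e,
$$

$$
A_{ee'}=P(e'^+,e^-)\,c_{e'},\qquad A^*_{ee'}=\frac{k_{e'}}{k_e}A_{e'e}.
$$

We call $\mathcal E$ the **energy**. The $k_e$ sum to one, and we write $\langle w\rangle=\sum_ek_ew_e$. We need three more definitions.

- **Depth.** Put $h=A\mathbf 1$ and $\bar h=\min(h,1)$.
- **Gain.** For $\mu\ge0$, let $u_\mu=(I-\mu A)^{-1}\mathbf 1$ and $u^*_\mu=(I-\mu A^*)^{-1}\mathbf 1$. The gain $\Gamma(\mu)$ is the largest entry of these two vectors. A sequence has *bounded gain* if $\sup_j\Gamma_j(\mu)<\infty$ for every $\mu$.
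- **Defect.** Extend functions on $[0,1]$ by a constant to the right of $1$. For a vector $w\ge0$ and an interval $I$, set
$$
\operatorname{dist}(w,I)=\sup_{|\psi|\le1,\ \operatorname{Lip}\psi\le1}\Big|\sum_{e'}w_{e'}\psi(h_{e'})-\int_I\psi\Big|.
$$
Let $d_o=\operatorname{dist}(k,[0,1])$, $d_e=\operatorname{dist}(A_{e\cdot},[0,\bar h_e])$ and $d_e^*=\operatorname{dist}(A^*_{e\cdot},[\bar h_e,1])$. The defect and the uniform defect are
$$
\Delta=d_o+\langle d+d^*\rangle,\qquad \Delta_{\max}=d_o+\max_e(d_e+d_e^*).
$$

A small defect means that a typical edge reads evenly from all depths below its own and is read evenly by all depths above it. None of these quantities involves the data.

**Theorem 1 (Learning rate scaling).** *Fix $T$, $M$ and a finite function $\Gamma_0$. There is $C=C(T,M,\Gamma_0)$ with the following property. Take any architecture with $\Gamma\le\Gamma_0$, any $T$-step task with bound $M$, and any $\lambda\in[0,M]$. Train the architecture at $\eta=\lambda/\mathcal E$ and the reference at $\lambda$, on the same batches. Then*

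$$
\frac1n\sum_{i=1}^n\mathbb E\sup_{x\in[-M,M]^n}|f_{G,i}(x)-f_{\infty,i}(x)|\le C\Delta,
\qquad
|\mathcal R_G(\lambda/\mathcal E)-\mathcal R_\infty(\lambda)|\le C\Delta.
$$

The constant does not depend on the size of the graph, the width or the batch size. Our main result says that this is the only way stable transfer can occur.

**Theorem 2 (Criterion for transfer).** *For a sequence of architectures, the following are equivalent.*

*(a) For some factors $s_j$, training is stable and learning rates transfer on every task.*

*(b) For some factors $s_j$, this holds on every task with $n\le4$ and $T\le2$.*

*(c) The gain is bounded and $\Delta_j\to0$.*

*In that case $s_j=1/\mathcal E_j$ works, and every valid choice satisfies $s_j\mathcal E_j\to1$. Among sequences of bounded gain, transfer by itself is equivalent to $\Delta_j\to0$.*

Thus two steps at width four decide transfer for every horizon and width. The proofs are in Appendices A and B.

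### 3.3 Topology-aware Merge Weights

A *residual graph* is any DAG with one input and one output whose edges are wires $z\mapsto z$ or blocks $z\mapsto z+W\sigma(z)$. We assume that every input-output path contains a block. Each vertex takes a convex combination of its incoming edges, with coefficients called *merge weights*.

Walk backward from the output, choosing edges according to the merge weights. This gives a random path $\gamma$ and a unit flow $\phi_e=\mathbb P(e\in\gamma)$. Discard the edges with no flow and insert a vertex at the end of each block. The result has the form (1), with $\pi_e=\phi_e$.

Regard block $e$ as a resistor $\rho_e$ carrying the current $\phi_e$. Then $\mathcal E$ is the dissipated power, and $c_e$ is the normalized voltage drop across the block. The total drop

$$
V=\sum_{e\in\gamma}c_e
$$

has mean one. Kirchhoff's voltage law is the statement $V\equiv1$.

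For $y>1$, let $\eta^*(y)$ be the unique learning rate that fits the scalar example $(1,y)$ in one step. In the reference it equals $\log y/(y-1)$, so $\eta^*(4)/\eta^*(2)=2/3$.

**Theorem 3 (Kirchhoff's law).**

*(i) Consider residual graphs with bounded gain and $\max_ec_e\to0$. The latter is automatic if $\rho\equiv1$ and $\mathcal E_j\to\infty$. Then*

$$
\text{learning rates transfer on every task}\iff\operatorname{Var}V_j\to0\iff\eta_j^*(4)/\eta_j^*(2)\to\tfrac23.
$$

*(ii) If $V\equiv1$, then $\Gamma(\mu)\le e^\mu$, $\Delta\le3\langle c\rangle$ and $\Delta_{\max}\le3\max_ec_e$. The prediction error in Theorem 1 is therefore $O(\langle c\rangle)$. On one fixed task it is at least $\langle c\rangle/2$.*

*(iii) Take any residual graph with $\rho\equiv1$. Let its directed effective resistance $R$ be the minimum of $\sum_{\text{blocks}}\phi_e^2$ over nonnegative unit flows. Choose the merge weights at each vertex proportional to a minimizing flow. Then $\mathcal E=R$, $V\equiv1$, and for all tasks and $\lambda$ as in Theorem 1,*

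$$
|\mathcal R_G(\lambda/R)-\mathcal R_\infty(\lambda)|\le C(T,M)\,\frac{\sum_{\text{blocks}}\phi_e^3}{R^2}\le\frac{C(T,M)}R .
$$

Part (iii) needs no regularity of the graph, and the weights come from one convex quadratic program. No other merge weights give a larger factor $1/\mathcal E$. The proof is in Appendix C.

The minimizing flow may switch off some edges. One can instead keep given merge weights and adjust the per-edge rates. Suppose a potential on the vertices is constant along wires and increases along blocks. Taking $\rho_e$ to be the potential difference divided by $\phi_e$, as in Ohm's law, again gives $V\equiv1$.

### 3.4 Other Blocks, Optimizers and Horizons

**Setting.** In (1), replace $W_e\sigma(z)$ by $c_eF(z,\theta_e)$. Assume that $F(z,\theta)=H(z,\sigma(z),\theta)$ with $H\in C^2$, and that $|F|\le C(1+|z|)$ on bounded sets of $\theta$. This includes GELU MLP blocks and softmax attention.

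Draw the initial $\theta_e$ from a compactly supported law, independently of each other and of the data. For a $C^2$ loss with batch average $\mathcal L$, update by

$$
\theta_e\leftarrow U_t\big(\theta_e,\;k_e^{-1}\nabla_{\theta_e}\mathcal L\big),
$$

where each $U_t$ is locally Lipschitz. Optimizer state is included in $\theta_e$. This covers momentum, weight decay, and Adam with $\epsilon>0$ when the square root of its second moment is stored.

**Theorem 4 (General blocks and optimizers).** *Fix the task, loss, block, initial law, optimizer and $\Gamma_0$. There are a limit $f_\infty$, independent of the graph, and a constant $C$ such that every architecture with $\Gamma\le\Gamma_0$ satisfies, after training,*

$$
\mathbb E\sup_{x\in[-M,M]^n}|f_G(x)-f_\infty(x)|\le C\sqrt\Delta.
$$

*For a deterministic initialization the bound is $C\Delta$. If $F\in C^2$, no density assumption is needed.*

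**Theorem 5 (Training to convergence).** *Let $F\in C^2$, with a deterministic initialization and $U_t(\theta,g)=\theta-\lambda g$. Train with the squared loss on one fixed full batch. Suppose that in the limit model the parameters stay bounded, the loss tends to zero, and the tangent kernel satisfies $\limsup_t\|I-\lambda K^t\|<1$.*

*Then for each $\Gamma_0$ and $M$ there are $C,\Delta_0>0$ such that every architecture with $\Gamma\le\Gamma_0$ and $\Delta_{\max}\le\Delta_0$ converges geometrically to zero loss, and*

$$
\sup_{t\ge0}\ \sup_{x\in[-M,M]^n}|f_G^t(x)-f_\infty^t(x)|\le C\Delta_{\max}.
$$

Both theorems are proved in Appendix D.

### 3.5 Implications for Architecture Benchmarks

Benchmarks often build networks by stacking copies of a cell.

**Corollary 6 (Stacked cells).** *Let $G$ be any architecture of §3.1, and let $G^{[N]}$ be $N$ copies of it in series. The gain of $G^{[N]}$ is bounded in $N$, and $\Delta_{\max}=O(1/N)$. On each task,*

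$$
\mathcal R_{G^{[N]}}(\lambda/N)=\mathcal R_\infty\big(\lambda\,\mathcal E(G)\big)+O(1/N).
$$

The proof is in Appendix E. At a shared learning rate, such a benchmark evaluates different points of a single curve. Suppose that curve has a unique minimizer $\lambda^*>0$, and take finitely many cells with distinct energies. For large $N$, each cell ranks first at some shared rate, namely $\lambda^*/(N\mathcal E(G))$. After rescaling by the energy, all gaps between the cells are $O(1/N)$.

## 4 Examples

### 4.1 Two Unequal Branches

Average two residual chains of lengths $L$ and $2L$ with equal weights and $\rho\equiv1$. Then $\mathcal E=3L/4$ and $\Gamma(\mu)\le e^{4\mu/3}$, so training is stable with updates of order one. However, $V$ is $2/3$ or $4/3$ with equal probability. By Theorem 3, no rescaling formula gives transfer.

With merge weights $2/3$ and $1/3$, transfer holds at $\eta=3\lambda/(2L)$, with error $O(1/L)$.

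### 4.2 One Step Cannot Decide Transfer

Consider two streams with $X_0=Y_0=x$ and

$$
X_i=X_{i-1}+W_i\sigma(X_{i-1}),\qquad Y_i=Y_{i-1}+W_i'\sigma(X_{i-1}),\qquad f=\tfrac12(X_L+Y_L).
$$

Here $\mathcal E=L/2$ and $\Gamma(\mu)\le2e^\mu$. After one step at $\eta=\lambda/\mathcal E$, both streams coincide exactly with the depth-$L$ ResNet, on every task and for every $\lambda$.

No trainable edge reads the second stream, so its edges have $d_e^*\ge1-h_e$. Hence $\Delta\ge1/4$, and transfer fails on some two-step task. No criterion that looks only at pre-activations and losses after the first step can detect this.

### 4.3 Dense Averaging

Let each of $L$ residual blocks, and the output, read the uniform average of the input and all earlier block outputs. If $m_i$ is the input of block $i$, then $m_{i+1}=m_i+W_i\sigma(m_i)/(i+1)$. Thus $\pi_i=1/(i+1)$ and $A_{ii'}=k_{i'}$ for $i'<i$, so $\Gamma(\mu)\le e^\mu$.

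With one global rate we have $k_1>1/3$ for all $L$. By (9) below, $d_o\ge1/36$, and transfer fails. With $\rho_i=(i+1)^2$, the pair $(A,k)$ is exactly that of the ResNet.

## 5 Conclusion

For skip-connected DAGs with zero-initialized trainable edges, the energy determines how to rescale the learning rate. The gain and the defect determine whether the rescaled rate trains stably and stays optimal. On residual graphs of large resistance, electrical merge weights secure both properties.

Three limitations remain: 1) skip-free networks and order-one Gaussian initialization are not covered; 2) outside Theorem 5 the horizon is fixed, and the constants can grow quickly with it; 3) necessity concerns all tasks and grids, including validation laws that differ from the training law, so a failing architecture may still transfer on a particular dataset.

## References

- Bordelon, Noci, Li, Hanin, Pehlevan (2024). Depthwise hyperparameter transfer in residual networks. ICLR.
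- Butcher (1964). Implicit Runge–Kutta processes. *Math. Comp.* 18.
- Chen, Wu, Wang, Hanin (2024). Principled architecture-aware scaling of hyperparameters. ICLR; arXiv:2402.17440.
- Chizat (2025). The hidden width of deep ResNets. arXiv:2509.10167.
- Dey et al. (2025). Don't be lazy: CompleteP enables compute-efficient deep transformers. arXiv:2505.01618.
- Doyle, Snell (1984). *Random Walks and Electric Networks*.
- Hager (2000). Runge–Kutta methods in optimal control and the transformed adjoint system. *Numer. Math.* 87.
- Hayou (2025). A proof of learning rate transfer under μP. arXiv:2511.01734.
- Jelassi et al. (2023). Depth dependence of μP learning rates in ReLU MLPs. arXiv:2305.07810.
- Large et al. (2024). Scalable optimization in the modular norm. NeurIPS.
- Lu, Zhong, Li, Dong (2018). Beyond finite layer neural networks. ICML.
- Marion, Wu, Sander, Biau (2024). Implicit regularization of deep residual networks towards neural ODEs. ICLR.
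- *A unified merge calculus for learning-rate scaling on neural computation graphs* (2026). arXiv:2612.11518.
- Vershynin (2018). *High-Dimensional Probability*.
- Wardrop (1952). Some theoretical aspects of road traffic research. *Proc. Inst. Civ. Eng.* 1.
- Wong, Xu, Li, Lu (2026). On the depth transfer of neural optimizers via L-smoothness. arXiv:2610.14344.
- Wu et al. (2026). Hyperparameter transfer laws for non-recurrent multi-path neural networks. arXiv:2602.07494.
- Yang et al. (2022). Tensor Programs V. arXiv:2203.03466.
- Yang, Yu, Zhu, Hayou (2024). Tensor Programs VI. ICLR; arXiv:2310.02244.
- Zhang et al. (2025). Arithmetic-mean μP for modern architectures. arXiv:2510.04327.

## A Learning Rate Scaling (for §3.2)

Write $W_e=c_e\theta_e/n$, $F(z,\theta)=\theta\sigma(z)/n$, $z_e=z_{e^-}$ and $g_e=n\pi_e^{-1}\partial\ell/\partial z_{e^+}$. Sum (1) and the chain rule over skip paths, using $P(0,v)=1$. Training at $\eta=\lambda/\mathcal E$ becomes

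$$
z_e=x+\sum_{e'}A_{ee'}F(z_{e'},\theta_{e'}),\qquad f_G=x+\sum_ek_eF(z_e,\theta_e), \tag{3}
$$

$$
g_e=f_G-y+\sum_{e'}A^*_{ee'}\,\partial_zF(z_{e'},\theta_{e'})^\top g_{e'}, \tag{4}
$$

$$
\theta_e\leftarrow\theta_e-\lambda\operatorname{avg}\,g_e\,\sigma(z_e)^\top. \tag{5}
$$

**Lemma A.1.** *If $w,\varphi\ge0$ and $w\le\mu Aw+\varphi$ entrywise, then*

$$
\max w\le\Gamma(\mu)\max\varphi,\qquad\langle w\rangle\le\Gamma(\mu)\langle\varphi\rangle.
$$

*The vector $A\varphi$ obeys both bounds with $\Gamma(1)$. The same statements hold for $A^*$.*

*Proof.* The matrix $A$ is nonnegative and nilpotent, so $w\le(I-\mu A)^{-1}\varphi$. This gives the first bound. Since $A^*$ is the adjoint of $A$ in $L^2(k)$, we have $\langle(I-\mu A)^{-1}\varphi\rangle=\langle u^*_\mu\varphi\rangle$, which gives the second. Finally, $A\varphi\le(I-A)^{-1}\varphi$. The argument for $A^*$ is symmetric. ∎

**Lemma A.2.** *Let $\psi$ map $[0,1]$ to a Banach space, with norm and Lipschitz constant at most $C$. Then $\|\sum_ew_e\psi(h_e)-\int_I\psi\|\le C\operatorname{dist}(w,I)$.*

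*Proof.* Compose $\psi$ with a linear functional of norm one and apply the definition. ∎

**Proof of Theorem 1.** Let $\|\cdot\|$ denote the mean absolute entry of a vector or matrix. Constants depend only on $T,M,\Gamma_0$.

*Step 1: a priori bounds.* Suppose all entries of all $\theta_e$ are at most $\mu$ in absolute value. Lemma A.1 applied to (3) and (4) gives

$$
|z_e|_\infty\le M\Gamma(\mu),\qquad|f_G|_\infty\le M(1+\mu\Gamma(\mu)),\qquad|g_e|_\infty\le\Gamma(\mu)|f_G-y|_\infty.
$$

Then (5) bounds the next parameters. By induction, all these entries are at most $C$ through step $T$. Grönwall's inequality gives the same for (2). Consequently, the entries of $Z$, $Q$ and $\Theta$ are $C$-Lipschitz in $r$.

*Step 2: ReLU gates.* Condition on the earlier batches, and let $x$ be an input in the current batch. We claim that for all $i$, $r$ and $\delta\ge0$,

$$
\mathbb P(|Z_i(r;x)|\le\delta)\le C\delta. \tag{6}
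$$

Let $\mu$ bound the entries of $\Theta$. Increasing $x_i$ by $\varepsilon$ changes $Z$ by at most $e^\mu\varepsilon/n$ in $\|\cdot\|$. It therefore changes $Z_i$ by $\varepsilon$, up to an error $\mu e^\mu\varepsilon/n$. If $n\ge2\mu e^\mu$, then $Z_i$ increases in $x_i$ with slope at least $1/2$, and the conditional density bound gives (6).

For the boundedly many smaller $n$, the density of $x$ is at most $M^n$, and the flow $x\mapsto Z(r;x)$ has a $C$-Lipschitz inverse. The preimage of $\{|z_i|\le\delta,\ |z|_\infty\le C\}$ has volume at most $C\delta$, so (6) holds again.

*Step 3: forward error.* At the current step, define

$$
q_e=\|\theta_e-\Theta(h_e)\|,\qquad a_{e,i}=\sup_{x\in[-M,M]^n}|z_{e,i}(x)-Z_i(h_e;x)|,\qquad a_e=\frac1n\sum_ia_{e,i}.
$$

Define $a_o$ in the same way from $f_G-f_\infty$. These quantities depend only on the earlier batches.

Subtract the integrated forward equation in (2) from (3), and apply Lemma A.2 to each entry of $F(Z(r;x),\Theta(r))$. This gives

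$$
a\le CA(a+q)+Cd,\qquad a_o\le C\langle a+q\rangle+Cd_o. \tag{7}
$$

By Lemma A.1, $\langle a\rangle+a_o\le C(\langle q\rangle+\Delta)$.

*Step 4: backward error.* Fix an example in the current batch and put $b_e=\mathbb E\|g_e-Q(h_e)\|$. If $\sigma'(z_{e,i})\ne\sigma'(Z_i(h_e))$, then $|Z_i(h_e)|\le a_{e,i}$. By (6), this has probability at most $C\,\mathbb Ea_{e,i}$.

In the same way, the reference gates at depths $r$ and $r'$ differ with probability at most $C|r-r'|$. So $r\mapsto\partial_zF(Z,\Theta)^\top Q$ is $C$-Lipschitz for the norm $\mathbb E\|\cdot\|$. Subtract the integrated backward equation from (4) and apply Lemma A.2 in this norm:

$$
b\le(\mathbb Ea_o)\mathbf 1+CA^*(b+\mathbb Ea+\mathbb Eq)+Cd^*. \tag{8}
$$

Lemma A.1 gives $\langle b\rangle\le C(\mathbb E\langle q\rangle+\Delta)$.

*Step 5: update.* Comparing (5) with (2) now yields $\mathbb E\langle q^{t+1}\rangle\le C(\mathbb E\langle q^t\rangle+\Delta)$. Since $q^0=0$, we get $\mathbb E\langle q^T\rangle\le C\Delta$, and then $\mathbb Ea_o\le C\Delta$ by Step 3. The loss is $C$-Lipschitz in $\|\cdot\|$ on bounded outputs, which gives the second inequality. ∎

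## B Necessity of the Criterion (for §3.2)

**Proof of Theorem 2.** Assume (c) and take $s_j=1/\mathcal E_j$. Step 1 above gives stability. Theorem 1 gives convergence of the loss at each grid point, and hence transfer. So (c) implies (a), which implies (b).

Now assume (b), and put $\tau_j=s_j\mathcal E_j$. We use the grid $\{0,1\}$.

*Step 1: prescribing the first update.* Fix $\Xi\in\mathbb R^{n\times n}$ with $n\le4$. Take one batch whose inputs are the columns of $X=I+N$, where the entries of $N$ are independent and uniform on $[0,1/(2n)]$. Let the labels be the columns of $X+n^2\Xi X^{-\top}$. This is a valid task. By (5), after one step at $\lambda=1$, every edge has

$$
F(z,\theta_e)=\tau_j\,\Xi\,\sigma(z).
$$

The reference has the field $\Xi\sigma(z)$.

Fix a validation input $x'$. The displacements $\delta_j=f_{G_j}(x')-x'$ and $\delta=f_\infty(x')-x'$ are deterministic. We claim that $\delta_j\to\delta$ whenever $\delta\ne0$.

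With validation label $x'+w$, the reference strictly prefers $\lambda=1$ if $2\delta\cdot w>|\delta|^2$, and strictly prefers $\lambda=0$ if $2\delta\cdot w<|\delta|^2$. By transfer, each of these inequalities eventually holds with $\delta_j$ in place of $\delta$. In particular, $\delta_j\ne0$ for large $j$. Rescaling $w$ shows that

$$
\frac{\delta_j\cdot w}{|\delta_j|^2}\to\frac{\delta\cdot w}{|\delta|^2}\qquad\text{whenever }\delta\cdot w>0.
$$

Such vectors $w$ span $\mathbb R^n$, which proves the claim.

*Step 2: the scaling factor.* Take $n=2$, $\Xi\sigma(z)=(0,\sigma(z_1))$ and $x'=(1,0)$. Then $\delta_j=(0,\tau_j)$ and $\delta=(0,1)$. Hence $\tau_j\to1$.

*Step 3: the gain.* Take $n=1$, $\mu>0$ and two examples, one per step. Let $x_0,x_1$ be independent and uniform on $[1,2]$, with $y_0=x_0+\mu/x_0$ and $y_1=0$. After the first step, $\theta_e=\tau_j\mu$. On the second example, (3) and (4) give

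$$
z=x_1u_{\tau_j\mu},\qquad g=f_{G_j}(x_1)\,u^*_{\tau_j\mu},\qquad f_{G_j}(x_1)\ge1.
$$

Stability bounds both vectors. Since $\tau_j\to1$ and $\Gamma$ is nondecreasing, the gain is bounded. This is our only use of stability, so the remaining steps also prove the last sentence of the theorem.

By Lemma A.1, the forward pass is now Lipschitz in bounded parameters for the maximum norm, uniformly in $j$. Likewise $u_\mu$ and $u^*_\mu$ are locally Lipschitz in $\mu$, uniformly in $j$. We may therefore replace $\tau_j$ by $1$ below, with a uniform $o(1)$ error. All depths lie in a fixed interval $[0,K]$ with $K\ge1$.

*Step 4: forward signals.* For $\mu>0$ and $\alpha\in\mathbb R^3$, take $n=4$, $x'=(1,1,\alpha_0+\alpha_2,0)$ and

$$
\Xi\sigma(z)=\big(0,\ \mu\sigma(z_2),\ \alpha_1\sigma(z_1)+\alpha_2\mu\sigma(z_2),\ \sigma(z_3)\big).
$$

By (3), the first three coordinates of $z_e$ are $1$, $u_\mu(e)$ and $\alpha_0+\alpha_1h_e+\alpha_2u_\mu(e)$. Step 1, read in the second and fourth output coordinates, gives

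$$
\Phi_j(\mu):=1+\mu\langle u_\mu\rangle\to e^\mu,
$$

$$
\langle\sigma(\alpha_0+\alpha_1h+\alpha_2u_\mu)\rangle\to\int_0^1\sigma(\alpha_0+\alpha_1r+\alpha_2e^{\mu r})\,dr.
$$

The laws of $(h,u_\mu)$ under $k$ have a common compact support. The expectations of these hinge functions determine every one-dimensional projection of a limit law. By the Cramér–Wold theorem, $(h,u_\mu)$ converges in law to $(r,e^{\mu r})$ with $r$ uniform on $[0,1]$. In particular,

$$
d_o\to0,\qquad\langle h-\bar h\rangle\to0,\qquad\langle|u_\mu-e^{\mu h}|\rangle\to0.
$$

*Step 5: backward signals.* Use the task of Step 3 with $y_1=e^\mu x_1+b/x_1$, where $b>0$. Since $\Phi_j(\mu)\to e^\mu$, two steps produce

$$
\theta_e=\mu+b\,u_\mu(e)u_\mu^*(e)+o(1),
$$

uniformly in $e$ and the data. In the reference, they produce $\Theta\equiv\mu+be^\mu$.

Let $\Psi_j(b)$ be the output at $x'=1$ for the parameters $\mu+b\,u_\mu u^*_\mu$. It is bounded in $j$ and at least $1+\mu$. With validation label $1+w$, the reference strictly prefers $\lambda=1$ when $2w>\exp(\mu+be^\mu)-1$. For such $w$, transfer gives $(\Psi_j-1)(\Psi_j-1-2w)\le o(1)$. Therefore

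$$
\limsup_j\Psi_j(b)\le\exp(\mu+be^\mu).
$$

At the constant parameters $\theta\equiv\mu$, the derivative of the output in $\theta_e$ is $k_eu_\mu(e)u_\mu^*(e)$. Also, $\Psi_j$ is a polynomial in $b$ with nonnegative coefficients. Hence

$$
\Psi_j(b)\ge\Phi_j(\mu)+b\,\langle(u_\mu u^*_\mu)^2\rangle.
$$

Letting $j\to\infty$ and then $b\to0$ gives $\limsup_j\langle(u_\mu u^*_\mu)^2\rangle\le e^{2\mu}$.

The functions $\Phi_j$ are convex and converge to the exponential on $(0,\infty)$, so $\langle u_\mu u^*_\mu\rangle=\Phi_j'(\mu)\to e^\mu$. It follows that $\langle(u_\mu u_\mu^*-e^\mu)^2\rangle\to0$. Since $u_\mu\ge1$, Step 4 now yields

$$
\langle|u^*_\mu-e^{\mu(1-h)}|\rangle\to0.
$$

*Step 6: the defect.* We have $\mu Au_\mu=u_\mu-\mathbf 1$ and $\mu A^*u^*_\mu=u^*_\mu-\mathbf 1$. Together with Steps 4 and 5 and Lemma A.1, these identities give

$$
\Big\langle\Big|A\psi(h)-\int_0^{\bar h}\psi\Big|\Big\rangle\to0,\qquad
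\Big\langle\Big|A^*\chi(h)-\int_{\bar h}^1\chi\Big|\Big\rangle\to0
$$

for $\psi(r)=e^{\mu r}$ and $\chi(r)=e^{-\mu r}$, with any $\mu>0$.

By Stone–Weierstrass, each of these two families spans a dense subspace of $C[0,K]$. The row sums of $A$ and $A^*$ are bounded, so both limits hold for all continuous $\psi$ and $\chi$.

By Arzelà–Ascoli, the test functions defining $\operatorname{dist}$ have a finite $\varepsilon$-net. Each $d_e$ and $d_e^*$ is at most $C\varepsilon$ plus the sum of its errors over that net. Hence $\limsup_j\langle d+d^*\rangle\le C\varepsilon$ for every $\varepsilon>0$, and $\Delta_j\to0$. ∎

## C Kirchhoff's Law (for §3.3)

**Proof of Theorem 3.** By the Markov property of the backward walk,

$$
A_{ee'}=c_{e'}\,\mathbb P(e'\text{ precedes }e\text{ on }\gamma\mid e\in\gamma),\qquad
A^*_{ee'}=c_{e'}\,\mathbb P(e'\text{ follows }e\text{ on }\gamma\mid e\in\gamma).
$$

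Thus $u_\mu(e)$ and $u_\mu^*(e)$ are the conditional means of $\prod(1+\mu c_{e'})$ over the blocks before and after $e$. Similarly,

$$
\Phi(\mu)=1+\mu\langle u_\mu\rangle=\mathbb E\prod_{e\in\gamma}(1+\mu c_e).
$$

For $e\in\gamma$, let $S_e$ be the sum of the drops before $e$, so that $h_e=\mathbb E[S_e\mid e\in\gamma]$. Note that $\mathbb E\sum_{e\in\gamma}c_e^2=\langle c\rangle$.

*Lower bound on the defect.* We have

$$
\langle h\rangle=\mathbb E\sum_{e\in\gamma}c_eS_e=\tfrac12\big(1+\operatorname{Var}V-\langle c\rangle\big).
$$

The test functions $r$ and $1$ give $|\langle\bar h\rangle-\frac12|\le d_o$ and $h_e-\bar h_e\le d_e$. Hence $|\operatorname{Var}V-\langle c\rangle|\le2\Delta$.

*Upper bound on the defect.* Let $Y_i$ be the conditional mean of $V$ given the first $i$ steps of the backward walk. This martingale starts at $1$ and ends at $V$. Just after the walk crosses $e$, it equals $V-S_e+h_e$.

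Put $D=\max_i|Y_i-V|$. Then $|V-1|\le D$, and every $e\in\gamma$ satisfies $|S_e-h_e|\le D$. Since $S_e\le V$, also $|S_e-\bar h_e|\le D$. Doob's inequality gives $\mathbb ED^2\le9\operatorname{Var}V$.

For a test function $\psi$ and $e\in\gamma$,

$$
\Big|c_e\psi(h_e)-\int_{S_e}^{S_e+c_e}\psi\Big|\le c_eD+\tfrac12c_e^2.
$$

Sum this over the whole path, over the blocks before a given $e$, and over the blocks after it. The resulting intervals are $[0,V]$, $[0,S_e]$ and $[S_e+c_e,V]$. Replacing them by $[0,1]$, $[0,\bar h_e]$ and $[\bar h_e,1]$ costs at most $D$, $D$ and $2D+c_e$. With $X=(V+2)D+\frac12\sum_{e\in\gamma}c_e^2$, we obtain

$$
d_o\le\mathbb EX,\qquad d_e\le\mathbb E[X\mid e\in\gamma],\qquad d_e^*\le\mathbb E[X\mid e\in\gamma]+c_e.
$$

Since $\sum_ek_e\mathbb E[X\mid e\in\gamma]=\mathbb E[VX]$, it follows that

$$
\Delta\le\mathbb E[(1+2V)X]+\langle c\rangle.
$$

*Part (i).* Put $c_*=\max_ec_e$. Then

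$$
\mathbb Ee^{\mu(1-\mu c_*)V}\le\Phi(\mu)\le\mathbb Ee^{\mu V},\qquad\Phi(\mu)\le1+\mu\Gamma(\mu).
$$

So every exponential moment of $V_j$ is bounded in $j$. Also $\sum_{e\in\gamma}c_e^2\le c_*V$. The two bounds on the defect and Cauchy–Schwarz show that $\Delta_j\to0$ if and only if $\operatorname{Var}V_j\to0$. Theorem 2 gives the first equivalence.

For the second, one step on the example $(1,y)$ gives the output $\Phi(\eta\mathcal E(y-1))$. Therefore

$$
\frac{\eta^*(4)}{\eta^*(2)}=\frac{\Phi^{-1}(4)}{3\,\Phi^{-1}(2)}.
$$

Every subsequence has a further subsequence along which $V_j$ converges in law to some $V_\infty$, with all moments. Along it, $\Phi_j(\mu)\to\mathbb Ee^{\mu V_\infty}$, and the inverses of these strictly increasing functions converge too.

Let $\mu$ solve $\mathbb Ee^{\mu V_\infty}=2$. The ratio tends to $2/3$ exactly when $\mathbb Ee^{2\mu V_\infty}=4$. This says that $e^{\mu V_\infty}$ has variance zero, which is equivalent to $\operatorname{Var}V_j\to0$ along the subsequence.

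*Part (ii).* If $V\equiv1$, then $D=0$ and every product above is at most $e^\mu$. The bounds on $\Gamma$, $\Delta$ and $\Delta_{\max}$ follow.

The coefficient of $\mu^i$ in $\Phi$ is at most $1/i!$, and that of $\mu^2$ is $(1-\langle c\rangle)/2$. Hence $\exp(1)-\Phi(1)\ge\langle c\rangle/2$. This is the prediction error at $x=1$ after one step with $\lambda=1$ on the example $(x_0,x_0+1/x_0)$, with $x_0$ uniform on $[1,2]$.

*Part (iii).* Let $\phi$ be a minimizing flow. By flow conservation, the backward walk with the stated merge weights uses each edge with probability $\phi_e$. So $\mathcal E=R$.

For any input-output path $\gamma_0$ and $t\in[0,1]$, the flow $(1-t)\phi+t\mathbf 1_{\gamma_0}$ is feasible. Differentiating its energy at $t=0$ shows that the sum of $\phi_e$ over the blocks of $\gamma_0$ is at least $R$. Thus $V\ge1$, and $\mathbb EV=1$ forces $V\equiv1$.

Finally, $\langle c\rangle=R^{-2}\sum\phi_e^3\le1/R$, because $\phi_e\le1$. Apply part (ii) and Theorem 1. ∎

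## D Other Blocks, Optimizers and Horizons (for §3.4)

Here we set $g_e=\pi_e^{-1}\partial\ell/\partial z_{e^+}$. Equations (3) and (4) hold with $\nabla\ell$ in place of $f_G-y$, and the update is

$$
\theta_e\leftarrow U_t\big(\theta_e,\operatorname{avg}\,\partial_\theta F(z_e,\theta_e)^\top g_e\big).
$$

The limit is the mean ODE of Chizat (2025). It has parameters $\Theta(r,\omega)$, initially equal to $\omega$, where $\omega$ follows the initial law. Its passes are

$$
\partial_rZ=\mathbb E_\omega F(Z,\Theta),\quad Z(0)=x,\qquad-\partial_rQ=\mathbb E_\omega\,\partial_zF(Z,\Theta)^\top Q,\quad Q(1)=\nabla\ell.
$$

Its update is the one above, with $(\Theta,Z,Q)$ in place of $(\theta_e,z_e,g_e)$. The limit depends on the batches but not on the initialization drawn for the network.

**Proof of Theorem 4.** We follow Appendix A, with constants that may depend on $n$.

In Step 1, apply Lemma A.1 to $1+|z_e|$ and use the linear growth of $F$. The derivatives of $F$ and $\ell$ are then bounded, so $g_e$ and the next parameters are bounded. Since $U_t$ and $\partial_\theta F$ are locally Lipschitz, $\Theta$ remains Lipschitz in $r$, uniformly in $\omega$.

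Estimate (6) follows from the Lipschitz inverse of the flow. The derivative $\partial_zF$ is locally Lipschitz apart from the factors $\sigma'(z_i)$, which (6) handles as before. If $F\in C^2$, then (6) is not needed.

Now compare $\theta_e$ with $\bar\theta_e=\Theta(h_e,\theta_e^0)$, and include the initialization in the conditioning of Step 4. The only new terms are fluctuations around $\mathbb E_\omega$. In (7), the new term is

$$
\sup_x\Big|\sum_{e'}w_{e'}\Big[F(Z(h_{e'};x),\bar\theta_{e'})-\mathbb E_\omega F(Z(h_{e'};x),\Theta(h_{e'},\omega))\Big]\Big|,
$$

where $w$ is a row of $A$ or the vector $k$.

Given the batches, the brackets are independent, centered, bounded and $C$-Lipschitz in $x$. By Hoeffding's inequality, the sum has sub-Gaussian increments with parameter $C|w|_2|x-x'|$. Dudley's entropy bound on a cube (Vershynin, 2018, Theorem 8.1.3) bounds its expected supremum by $C|w|_2$. The corresponding term in (8), with $w$ a row of $A^*$, has no supremum, and its variance gives the same bound.

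To control $|w|_2$, use $\psi(r)=\max_e(w_e/2-|r-\bar h_e|)_+$ on $[0,1]$. This function is $1$-Lipschitz, with $\sum_ew_e\psi(h_e)\ge|w|_2^2/2$ and $\int_0^1\psi\le|w|_2^2/4$. Therefore

$$
|w|_2^2\le4\max(1,|w|_\infty)\operatorname{dist}(w,I). \tag{9}
$$

By Jensen's inequality, the new terms contribute at most $C\sqrt\Delta$ after averaging with $k$. They vanish for a deterministic initialization. Since $\Delta\le C$, Step 5 completes the proof. ∎

**Proof of Theorem 5.** Write the loss as $\frac12|\xi|^2$, where $\xi$ is the scaled residual vector, and put $J_e=k_e^{-1}\partial\xi/\partial\theta_e$. The update is $\theta_e\leftarrow\theta_e-\lambda J_e^\top\xi$. Let $J(r)$ be the corresponding derivative in the limit. The tangent kernel is $K^t=\int_0^1J^t(J^t)^\top dr$.

Integrating along the update gives

$$
\xi^{t+1}=(I-\lambda N^t)\xi^t,\qquad N^t=\int_0^1\sum_ek_e\,J_e\big((1-s)\theta^t+s\theta^{t+1}\big)J_e(\theta^t)^\top ds.
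$$

The same identity holds in the limit, with a matrix $N_\infty^t$. There the steps tend to zero, so $N_\infty^t-K^t\to0$. Choose $t_0$ and $\beta<1$ with $\|I-\lambda N^t_\infty\|\le\beta$ for $t\ge t_0$. Then $\sum_t|\xi^t_\infty|<\infty$.

The Lipschitz constant $\Lambda_t$ of $\Theta^t$ in $r$ satisfies $\Lambda_{t+1}\le\Lambda_t+C(1+\Lambda_t)|\xi_\infty^t|$. It is therefore bounded in $t$.

Put

$$
q_t=\Delta_{\max}+\max_e|\theta^t_e-\Theta^t(h_e)|,\qquad\delta_t=|\xi^t-\xi_\infty^t|.
$$

For smooth $F$, inequalities (7) and (8) hold without expectations. They apply to any bounded parameters with $\Theta$ Lipschitz, and to any fixed terminal vector in the backward pass. Use the maximum bound in Lemma A.1. As long as $q_t\le1$, the prediction error, $\delta_t$ and $\max_e|J^t_e-J^t(h_e)|$ are all at most $Cq_t$, with $C$ independent of $t$. Hence

$$
q_{t+1}\le q_t+C_1\delta_t+Cq_t|\xi_\infty^t|\le Cq_t.
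$$

The same comparison along the update segment gives $\|N^t-N_\infty^t\|\le Cq_t$.

Let $\beta'=(1+\beta)/2$. Choose $\varepsilon\in(0,1]$ so that $\|I-\lambda N^t\|\le\beta'$ whenever $t\ge t_0$ and $q_t\le\varepsilon$. At those times,

$$
\delta_{t+1}\le\beta'\delta_t+Cq_t|\xi^t_\infty|.
$$

So $w_t=q_t+C_1\delta_t/(1-\beta')$ satisfies $w_{t+1}\le(1+C|\xi_\infty^t|)w_t$.

Since $q_0=\Delta_{\max}$, we have $w_t\le C\Delta_{\max}$ up to time $t_0$ when $\Delta_0$ is small. The product $\prod_t(1+C|\xi_\infty^t|)$ is finite. For small enough $\Delta_0$, induction gives $q_t\le C\Delta_{\max}\le\varepsilon$ for all $t$. This proves the uniform bound, and $|\xi^{t+1}|\le\beta'|\xi^t|$ for $t\ge t_0$. ∎

## E Stacked Cells (for §3.5)

**Proof of Corollary 6.** Let $A,k,h,\Gamma,\Phi$ belong to the cell, and number its copies $i=0,\dots,N-1$. The total skip coefficient through a cell is one, so the stack has energy $N\mathcal E(G)$.

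Edge $(i,e)$ has weight $k_e/N$ and depth $(i+h_e)/N$. Its forward row has entries $k_{e'}/N$ in earlier cells and $A_{ee'}/N$ in its own cell. Its backward row has entries $k_{e'}/N$ in later cells and $A^*_{ee'}/N$ in its own cell.

Each complete cell $i'$ thus contributes mass $1/N$ within distance $\Gamma(1)/N$ of $i'/N$. The edge's own cell contributes mass at most $\Gamma(1)/N$. Comparison with a Riemann sum gives $\Delta_{\max}=O(1/N)$.

In the equations for $u_\mu$ and $u_\mu^*$, each complete cell multiplies the signal by $\Phi(\mu/N)\le1+\mu\Gamma(\mu)/N$. The gain of the stack is therefore at most $\Gamma(\mu)e^{\mu\Gamma(\mu)}$. Apply Theorem 1 with $\lambda\mathcal E(G)$ in place of $\lambda$, increasing $M$ if necessary. ∎
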